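# Learning Optimal Conjunctive Concepts in the Automata Game under Example-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A team of two-action automata proposes a conjunction, and is told only whether it agrees with a noisy teacher on a random example that the team never sees. Sastry, Rajaraman, and Ranjan proved an asymptotic convergence result for this game under a constant noise rate. Finite bounds are proved here for every distribution of examples and for any example-dependent noise rate of at most 50%. With $n$ attribute values, an $\epsilon$-optimal conjunction is found in $\exp(O(n^{1/3}\log^3(n/\epsilon)))$ plays and time. A second scheme needs a number of plays that is only polynomial in $n/\epsilon$ and a linear width of the unknown distribution. This number is quasi-polynomial for mixtures of product distributions, hidden Markov models, and distributions generated by constant-depth circuits. Quasi-polynomially many plays are necessary even for the uniform distribution.

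## I. INTRODUCTION

A concept learner uses classified examples to find a logic expression that classifies new objects well. It is usually allowed to inspect the examples. Sastry, Rajaraman, and Ranjan [1] showed that conjunctions can be learned from much less. They assign one automaton to each value of each attribute, and the joint action of the automata is a conjunction. The only feedback is one common bit, which says whether this conjunction agreed with the teacher on the current example.

Their main result assumes that the teacher errs at a constant rate below $1/2$. As the step size tends to zero, a team of reward-inaction automata then converges weakly either to the correct concept or to a mode that rejects every object. In the second case the team must be restarted. Neither the number of restarts nor the number of plays is bounded.

This paper keeps the game and strengthens the result in three ways.

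1. The error rate may depend arbitrarily on the example, and may reach $1/2$.
2. There are no spurious modes or restarts.
3. The number of plays is bounded explicitly for every distribution, although the team knows nothing about the distribution.

The automata here coordinate their actions and keep estimates, so the results are about the game and not about the reward-inaction rule. Theorem 1 bounds plays and may use exponential computation. Theorem 2 bounds computation as well.

Section II defines the problem. Section III proves Theorem 1, and Section IV compares the results with earlier work. Section V presents Theorem 2, whose proof is in the Appendix. Section VI treats particular distributions.

## II. CONCEPT LEARNING

There are $N$ attributes with finite value sets $V_1,\dots,V_N$, regarded as disjoint. Let $V$ be their union, $n=|V|\ge2$, and $X=V_1\times\cdots\times V_N$. For $u\in V$, the *literal* $e_u(x)$ is 1 if the object $x$ has the value $u$, and 0 otherwise.

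*Definition 1:* The *conjunction* that excludes the set $S\subseteq V$ is
$$c_S=\prod_{u\in S}(1-e_u).$$

The constants 0 and 1, the literals, and all products of conjunctions are conjunctions. For a signed measure $v$ we write $v(f)=\sum_x v(x)f(x)$.

### A. Problem Definition

Objects are drawn independently from an unknown distribution $D$. The teacher gives $x$ a random label $y\in\{-1,1\}$. Put
$$w(x)=D(x)\,E[y\mid x],$$
so that $|w|\le D$. Our only assumption is that some conjunction $c^*=c_{S^*}$ satisfies
$$w(x)\ge0\ \text{ if } c^*(x)=1,\qquad w(x)\le0\ \text{ if } c^*(x)=0. \tag{1}$$
In other words, on each object the teacher contradicts $c^*$ with probability at most $1/2$. Unbiased noise at a constant rate is a special case.

Let $J(S)$ be the probability that $c_S$ agrees with the teacher on a random example. Then
$$J(S)=\Pr[y=-1]+w(c_S). \tag{2}$$
By (1), $S^*$ maximizes $J$. We call $S$ *$\epsilon$-optimal* if $J(S)\ge J(S^*)-\epsilon$. Throughout, $0<\epsilon,\delta\le1/2$.

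*Definition 2:* The *width* $d(\eta)$ of $D$ is the least dimension of a subspace of $L^2(D)$ that lies within distance $\eta$ of every conjunction.

The subspace may consist of arbitrary functions. The team is told neither the subspace nor its dimension.

## III. AN ALGORITHM FOR LEARNING CONJUNCTIVE CONCEPTS

### A. The Automata Game

Each $u\in V$ has an automaton with actions YES and NO. In one *play*, the automata choosing NO form a set $S$, and a fresh example is drawn. The team receives payoff 1 if $c_S$ agrees with the teacher, and 0 otherwise. It observes nothing else.

By (2), $w(c_S)=J(S)-J(V)$. Hence $w(c)$ can be estimated within $\tau$, for any conjunction $c$, from $O(\tau^{-2}\log(1/\delta'))$ plays with failure probability $\delta'$. We allow the $i$th estimate of a run failure probability $\delta/(2i^2)$. All estimates are then accurate with probability at least $1-\delta$, and the proofs assume this event.

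### B. Algorithm for Concept Learning

The final action of each automaton $z\in V$ is decided by a separate test. Fix $z$ and put
$$v(x)=-w(x)e_z(x),\qquad \gamma=\epsilon/n .$$
The team can estimate $v(c)$ for every conjunction $c$. If $z\in S^*$, then $v$ is a nonnegative measure. The test therefore tries to explain the observed payoffs by a nonnegative measure $\nu$. It uses $\nu$ itself to decide which conjunctions to play next.

Add a dummy point $\bot$ to $X$, at which all conjunctions are defined to be zero. Set
$$\eta=\frac{\epsilon}{8n^4},\qquad \alpha=2\sqrt{\eta}.$$

**Test 1.** Begin with $K=2$. A *phase* sets $\tau=\eta^2/(3K^2)$, takes $\nu$ uniform on $X\cup\{\bot\}$, and repeats the following steps.

1. Build a list $c_1,\dots,c_k$ of conjunctions, starting from the empty list and computing in $L^2(\nu)$. While $k<K$, apply the first rule that is possible:
   - if some conjunction is at distance greater than $\alpha$ from the span of the list, append it;
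   - if the orthogonal projection of some conjunction onto the span has a coefficient of absolute value greater than 2 on $c_i$, replace $c_i$ by that conjunction;
   - otherwise stop.
2. Estimate $v(c)$ within $\tau$ for every product $c$ of at most two members of the list and at most three literals.
3. If some estimate differs from $\nu(c)$ by more than $2\tau$, let $\zeta$ be the sign of the estimate minus $\nu(c)$. Multiply $\nu$ by $1+\zeta\tau c/2$ and normalize. If the phase has now made more than $4n/\tau^2$ updates, answer YES. Otherwise return to Step 1.
4. If there is no such discrepancy and $k<K$, answer NO. If there is none and $k=K$, double $K$ and begin a new phase.

The team outputs the set $\hat S$ of automata whose tests answered NO.

### C. Analysis of the Learning Algorithm

We first state what a test must achieve. We then show that Test 1 achieves it, and finally that $K$ stays small. Call a test *valid* if

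- (T1) it answers NO whenever $z\in S^*$, and
- (T2) it answers NO only if $-v(c^*)\le\gamma$.

*Lemma 1:* If all $n$ tests are valid, then $\hat S$ is $\epsilon$-optimal.

*Proof:* By (T1), $\hat S\supseteq S^*$. Therefore $0\le c^*-c_{\hat S}\le\sum_{z\in\hat S}e_zc^*$. Since $w\ge0$ wherever $c^*=1$, (2) and (T2) give
$$J(S^*)-J(\hat S)\le\sum_{z\in\hat S}w(e_zc^*)\le n\gamma=\epsilon .\qquad\blacksquare$$

*Remark 1:* Consider the Gram determinant of the list in Step 1. Appending multiplies it by more than $\alpha^2$. Replacing multiplies it by at least the square of the offending coefficient, hence by more than 4. The determinant never exceeds 1, so Step 1 ends after $O(K\log(2/\alpha))$ changes, with determinant at least $\alpha^{2k}$. If it ends with $k<K$, then every conjunction is within $\alpha$, in $L^2(\nu)$, of a combination $\sum a_ic_i$ with all $|a_i|\le2$.

*Lemma 2:* If $z\in S^*$, Test 1 never answers YES.

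*Proof:* Here $v\ge0$ and $v(X)\le1$. Extend $v$ to a probability distribution by placing the missing mass at $\bot$. At the start of a phase, the relative entropy satisfies $\mathrm{KL}(v\|\nu)\le\ln(|X|+1)<n$.

At an update, $\zeta(v(c)-\nu(c))>\tau$. Since $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$, the relative entropy changes by
$$\ln\Big(1+\frac{\zeta\tau}{2}\nu(c)\Big)-v(c)\ln\Big(1+\frac{\zeta\tau}{2}\Big)\le-\frac{\tau^2}{2}+\frac{\tau^2}{4}.$$
It cannot become negative, so there are fewer than $4n/\tau^2$ updates. $\blacksquare$

The list approximates $c^*$ under $\nu$, which may be far from $D$. The next lemma shows that this is enough, because of (1).

*Lemma 3:* If Test 1 answers NO, then $-v(c^*)\le\gamma$.

*Proof:* Write $S^*=\{u_1,\dots,u_s\}$, $t=\sum_l e_{u_l}$, and $B_l=\prod_{i<l}(1-e_{u_i})$. Then
$$c^*=1-\sum_l e_{u_l}B_l .$$
Let $g_l$ be the approximation to $B_l$ given by Remark 1, and define
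$$f=1-\sum_l e_{u_l}g_l,\qquad \psi=(1-t)f^2 .$$

Where $c^*=1$, all the $e_{u_l}$ vanish, so $\psi=1$. Where $c^*=0$, we have $\psi\le0$ and, by (1), $v\ge0$. Hence
$$v(\psi)\le v(c^*). \tag{3}$$

Next, $\|f-c^*\|_{L^2(\nu)}\le n\alpha$, and $\psi\ge-n(f-c^*)^2$ everywhere. Since $\nu$ is nonnegative,
$$\nu(\psi)\ge-n^3\alpha^2=-\gamma/2. \tag{4}$$

Finally, $\psi$ is a linear combination of the conjunctions estimated in Step 2. The absolute values of its coefficients sum to at most $(1+n)(1+2nK)^2\le18n^3K^2$. On each of these conjunctions, $v$ and $\nu$ differ by at most $3\tau$. Thus
$$|v(\psi)-\nu(\psi)|\le18n^3\eta^2\le\gamma/2. \tag{5}$$
Combining (3)–(5) proves the lemma. $\blacksquare$

*Lemma 4:* The value of $K$ always stays below $4d(\eta)$.

*Proof:* Since $d(\eta)\ge1$, it suffices to show that $K$ is not doubled when $K\ge2d(\eta)$. Suppose it is. Let $G_\nu$, $G_v$, and $G_D$ be the $K\times K$ matrices with entries $\nu(c_ic_j)$, $v(c_ic_j)$, and $D(c_ic_j)$.

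There was no discrepancy, and $v\le D$ pointwise. Therefore
$$G_\nu\preceq G_v+3K\tau I\preceq G_D+\eta^2I .$$

The trace of $G_D$ is at most $K$, so its largest $K/2$ eigenvalues have mean at most 2. Every $c_i$ is within $\eta$ of one subspace of $L^2(D)$ of dimension at most $K/2$. So the remaining eigenvalues sum to at most $K\eta^2$, and have mean at most $2\eta^2$. Applying the arithmetic–geometric mean inequality to each half gives
$$\det G_\nu\le(2+\eta^2)^{K/2}(3\eta^2)^{K/2}\le(3\eta)^K<\alpha^{2K}.$$
This contradicts Remark 1. $\blacksquare$

**Theorem 1:** Let $D$ be any distribution, and let the teacher satisfy (1). With probability at least $1-\delta$, the team using Test 1 outputs an $\epsilon$-optimal conjunction after
$$\mathrm{poly}\Big(d\big(\tfrac{\epsilon}{8n^4}\big),\ n,\ \tfrac1\epsilon,\ \log\tfrac1\delta\Big)$$
plays. Its computation is at most $2^{O(n)}$ times a polynomial in the same quantities.

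*Proof:* A phase has at most $4n/\tau^2+1$ rounds, and each round makes at most $(K+1)^2(n+1)^3$ estimates. By Lemma 4, every test halts within the stated number of plays. The tests are valid by Lemmas 2 and 3, so Lemma 1 applies. All computations can be done by enumerating objects and conjunctions. $\blacksquare$

*Remark 2:* Run the algorithm with $\epsilon=\delta=2^{-j}$ for $j=1,2,\dots$. There are finitely many conjunctions, so by the Borel–Cantelli lemma all but finitely many outputs maximize $J$, with probability one. This gives convergence without the alternative of a spurious mode.

## IV. DISCUSSION

Global convergence in general common-payoff games can be obtained by adding perturbations to the automata [2], but the guarantee is asymptotic. Trying every joint action takes on the order of $2^n$ plays. A recent convergence theorem for conjunction learning by Tsetlin automata [3] is also asymptotic, and its automata read the examples.

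When the examples are visible, conjunctions can be learned in polynomial time under a constant noise rate [4], [5]. Example-dependent noise, known as Massart noise, is harder. Polynomial time suffices to come within $\epsilon$ of the *largest* noise rate [6], which can be far above the optimal error. For $\epsilon$-optimality under arbitrary distributions, the best published bound known to me is $2^{\tilde O(n^{1/3})}$. It is due to Diakonikolas, Kane, and Ren [7] and to Chen, Patel, and Servedio [8]. Their algorithms allow any teacher, but they need access to the distribution of the objects.

A play of the game is a restricted correlational query in the sense of [9]. Such queries characterize Valiant's evolvability [10], [11]. They are as strong as general statistical queries when the distribution is known [9]. When it is unknown, Feldman [12] proved that conjunctions need superpolynomially many resources. Chen, Koehler, Moitra, and Yau [13] connected this obstacle with Massart noise.

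The best earlier upper bound that I know for correlational queries under arbitrary distributions is $2^{\tilde O(\sqrt n)}$, from uniform polynomial approximation. For unrestricted teachers that exponent is optimal [14], [7]. Theorem 2 below goes under it by using (1). It reaches the exponent $1/3$ of [7], [8] while playing only conjunctions and seeing one bit per example. Theorem 1 gives far smaller bounds on plays for many unknown distributions.

Several ingredients are borrowed.

- The function $\psi$ is Bazzi's sandwiching construction [15], in Razborov's form [16].
- The list in Step 1 is an approximate barycentric spanner [17].
- Fitting a model to query answers by multiplicative updates follows [18], [19].
- The division into heavy and light values in Section V is from [7].

The contribution is a way to use these tools when the distribution cannot be observed. Condition (1) lets a certificate built for a fitted measure apply to the true payoffs. The determinant bound then stops the fitted measure from demanding a much longer list than $D$ requires.

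## V. A TEST WITH SUBEXPONENTIAL COMPUTATION

We now check the nonnegativity of $v$ directly, without fitting a measure. Keep $v$ and $\gamma$ from Section III-B, and set
$$\beta=\Big(\frac{\gamma}{10n}\Big)^2,\quad \theta=\frac1{\lceil n^{1/3}\rceil},\quad q=\frac1{16\theta n},\quad T=\lceil4/q\rceil,\quad r=\big\lceil\sqrt T\ln(2/\beta)\big\rceil,$$
$$\ell=\big\lceil\log_2\big((4n)^{2r}/\beta\big)\big\rceil,\qquad Z=(n+1)^r,\qquad \tau=\frac{\theta\beta}{2Z^2(8n)^{2r}} .$$

For $I\subseteq V$, write $e_I=\prod_{u\in I}e_u$. For $L\subseteq V$, draw $\ell$ independent conjunctions, each of which excludes every value in $L$ independently with probability $q$. Let $\phi_L(x)$ be the probability that at least half of them accept $x$.

**Test 2.** Explore a tree whose nodes are functions $\rho:X\to[0,1]$, with root $\rho=1$. All estimates have accuracy $\tau$. Each node carries an estimate $a$ of $v(\rho)$, made when the node is created.

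1. If $a\le\beta$, the node is a leaf. Check that $a\ge-\tau$, and that the estimate of $v(\rho e_u)$ is at most $a+2\tau$ for every $u$.
2. If $a>\beta$, do the following.
   - (a) Call $u$ *heavy* if the estimate of $v(\rho(1-e_u))$ is at most $(1-\theta)a$. Create the child $\rho(1-e_u)$ for each heavy $u$.
   - (b) Let $L$ be the set of the other values. Create the child $\rho(1-\phi_L)$, and check that its estimate is at most $a/2$.
   - (c) Estimate the symmetric matrix with entries $v(\rho\phi_Le_Ie_{I'})$, where $|I|,|I'|\le r$. Check that its least eigenvalue is at least $-Z\tau$.

Answer YES as soon as a check fails. Answer NO if the whole tree passes.

**Theorem 2:** Let $D$ be any distribution, and let the teacher satisfy (1). With probability at least $1-\delta$, the team using Test 2 outputs an $\epsilon$-optimal conjunction. The number of plays and the computation are both at most
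$$\exp\big(O(n^{1/3}\log^3(n/\epsilon))\big)\cdot\mathrm{poly}(\log(1/\delta)).$$

*Proof:* See the Appendix.

## VI. RESULTS FOR PARTICULAR DISTRIBUTIONS

The same Test 1 achieves every bound derived from the width below, without being told which case holds.

*Example 1 (a fixed training set):* The simulations in [1] repeatedly sample a finite training set. If $D$ is supported on $m$ objects, then $d(\eta)\le m$, and Theorem 1 gives polynomially many plays.

Given $m$, polynomial time also suffices, by a prefix search like that of [20]. For a conjunction $c$, put
$$A(c)=|w(c)|+2\sum_u|w(ce_u)|.$$
With $t$ as in Lemma 3, (1) gives $(1-2t)w\ge|w|$ pointwise. Also $\sum_ue_u=N$. Hence
$$|w|(c)\le A(c)\le(2N+1)\,|w|(c).$$

Let $\lambda=\epsilon/m$. Fix the attributes one at a time, estimate $A$ within $\lambda/4$ on each prefix, and extend only prefixes whose estimate is at least $3\lambda/4$. At most $(4N+2)/\lambda$ prefixes of each length survive, and every object with $|w(x)|\ge\lambda$ survives.

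Estimate $w(x)$ within $\lambda/4$ for each surviving object. Output the smallest conjunction accepting all those whose estimate is at least $\lambda/2$. These objects have $w(x)>0$, so the output is at most $c^*$ pointwise. It loses at most $m\lambda=\epsilon$.

*Example 2 (mixtures of product distributions):* Under a product distribution, write a conjunction as $\prod_i(a_i+f_i)$. Here $f_i$ depends only on attribute $i$ and has mean 0 and variance $a_i(1-a_i)$. The terms $F_I=\prod_{i\notin I}a_i\prod_{i\in I}f_i$ are orthogonal, and
$$\sum_I2^{|I|}\|F_I\|^2=\prod_i\big(a_i^2+2a_i(1-a_i)\big)\le1 .$$
So truncation at degree $r=\lceil2\log_2(1/\eta)\rceil$ has $L^2$ error at most $\eta$. A degree bound of this order was first proved in [21].

For a mixture of $m$ product distributions, average the truncations using the posterior probabilities of the components given $x$. By Jensen's inequality the error is still at most $\eta$, so $d(\eta)\le m(n+1)^r$. For constant $\delta$, Theorem 1 needs
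$$\mathrm{poly}(m)\cdot n^{O(\log(n/\epsilon))}$$
plays.

*Example 3 (shallow generators):* Suppose $x$ is a function of uniform random bits, and all the literals $e_u(x)$ are computed by an AND/OR circuit of constant depth. Let $M\ge n$ be its size, counting inputs.

Linial, Mansour, and Nisan [22] proved that a circuit of size $M$ and depth $h$ has Fourier weight at most $2M\,2^{-r^{1/h}/20}$ above degree $r$. Thus every conjunction is within $\eta$ of a polynomial of degree $r=\mathrm{polylog}(M/\eta)$ in the random bits. Conditional expectation given $x$ fixes the conjunction and does not increase distances. Hence $d(\eta)\le(M+1)^r$, and $\exp(\mathrm{polylog}(M/\epsilon))$ plays suffice.

*Example 4 (hidden Markov models):* First, width is stable under small perturbations. If $D$ and $D'$ are within total variation $\eta^2$, the set where $D>2D'$ has $D$-mass at most $2\eta^2$. Setting the approximating functions to zero on this set gives $d_D(2\eta)\le d_{D'}(\eta)$.

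Now let $D$ come from a hidden Markov chain with $m$ states and arbitrary, position-dependent transitions. Sample the two end states, then recursively the middle state of each interval given its end states, and finally the attributes. Giving each draw its own $O(\log(nm/\eta))$ random bits changes the distribution by at most $\eta^2$. Each attribute then depends on $O(\log n\cdot\log(nm/\eta))$ bits, so the literals have depth-two circuits of quasi-polynomial size. By Example 3, $\exp(\mathrm{polylog}(nm/\epsilon))$ plays suffice.

*Example 5 (a lower bound):* For $\epsilon=\Theta(1/n)$, the exponent in Example 2 is optimal up to a constant, even when $m=1$. The construction is Feldman's [12], read as noise as in [13]. We include the calculation for plays.

Let $D$ be uniform on $\{-1,1\}^N$. For a set $U$ of $k$ attributes, with $12\le k<N$, put
$$C_U=2^{-k}\sum_{I\subseteq U}\prod_{i\in I}x_i .$$
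This is the conjunction requiring $x_i=1$ on $U$. Let $R_U$ be its part with $|I|\le k/4$. Then $|R_U|\le e^{-k/8}\le1/4$. The teacher with $E[y\mid x]=C_U-R_U-1/2$ therefore contradicts $C_U$ with probability at most $3/8$ on every object.

Compare it with the reference teacher $E[y\mid x]=-1/2$. For any fixed classifier and uniformly random $U$, the Cauchy–Schwarz inequality and Parseval's identity bound the mean squared difference of the two reward probabilities by $(k/N)^{k/4}$. All reward probabilities lie in $[1/8,7/8]$. By the chain rule, applied along the reference transcript, the relative entropy between the transcripts of $P$ plays has mean $O(P(k/N)^{k/4})$.

Every conjunction other than $C_U$ differs from it on mass at least $2^{-k-1}$, and so loses at least $2^{-k-3}$. For smaller $\epsilon$ the team must identify $U$. By Pinsker's inequality, doing so with probability $2/3$ requires $P=\Omega((N/k)^{k/4})$. Taking $k=\lceil\log_2N\rceil$ and $\epsilon=1/(17N)$ gives $P=n^{\Omega(\log n)}$.

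## VII. CONCLUSION

In the game of [1], one bit of common payoff is enough to find a near-optimal conjunction under every distribution and any example-dependent noise of at most 50%. This takes subexponential time in general. The number of plays can also be made polynomial in $n/\epsilon$ and the width of the distribution.

Two questions are left open. One is whether the computation in Theorem 1 can be made polynomial in the width. The other is whether comparable bounds hold for automata that update independently with little memory.

## APPENDIX

*Proof of Theorem 2:* By Lemma 1, it suffices to bound the cost of Test 2 and to prove (T1) and (T2). For $L\subseteq V$, let $h_L=\sum_{u\in L}e_u$. Each random conjunction in the definition of $\phi_L$ accepts $x$ with probability $(1-q)^{h_L(x)}$. Markov's inequality and a union bound give, respectively,
$$1-\phi_L\le2qh_L,\qquad\quad \phi_L(x)\le2^\ell e^{-2\ell}\le2^{-\ell}\ \text{ if } h_L(x)\ge T. \tag{6}$$

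*Part I (cost):* The estimate at the root is at most 2. Until a check fails, passing to a child multiplies the estimate by at most $1-\theta$, and by at most $1/2$ in Step 2(b). So the tree has depth at most $1+\theta^{-1}\ln(2/\beta)$, and each node has at most $n+1$ children. Any path uses Step 2(b) at most $\log_2(4/\beta)$ times.

Every function to be estimated is therefore an average of products of one conjunction and at most $j=1+\log_2(4/\beta)$ Boolean functions of $\ell$ random conjunctions. After sampling the random conjunctions, expand such a product multilinearly. This gives at most $2^{\ell j}$ conjunctions, with absolute coefficients summing to at most $3^{\ell j}$. Thus one estimate costs $\mathrm{poly}(n,3^{\ell j},1/\tau)$, apart from the confidence factor.

We have $r=O(n^{1/3}\log(n/\epsilon))$, $\ell=O(r\log n)$, and $j=O(\log(n/\epsilon))$. The stated bound follows.

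*Part II (T1):* Let $z\in S^*$, so that $v\ge0$. The checks at a leaf pass because $0\le v(\rho e_u)\le v(\rho)$. The true matrix in Step 2(c) is positive semidefinite and has order at most $Z$, so that check passes too.

In Step 2(b), each $u\in L$ satisfies $v(\rho e_u)\le\theta a+2\tau\le2\theta a$. By (6),
$$v(\rho(1-\phi_L))\le2q\cdot n\cdot2\theta a=a/4 .$$
Its estimate is thus at most $a/2$, and the test answers NO.

*Part III (T2):* Suppose all checks pass, and let $t=\sum_{u\in S^*}e_u$. With $\mathcal T_r$ the Chebyshev polynomial of degree $r$, define
$$p(s)=\mathcal T_r\Big(\frac{T+1-2s}{T-1}\Big)\Big/\,\mathcal T_r\Big(\frac{T+1}{T-1}\Big).$$
The denominator is at least $\frac12e^{2r/\sqrt T}\ge1/\beta$. Hence $p(0)=1$, $|p|\le\beta$ on $[1,T]$, and $|p|\le(4n)^r$ on $[0,n]$.

Newton's forward-difference formula writes $p(t)$ as a combination of the $e_I$ with $I\subseteq S^*$ and $|I|\le r$. Each coefficient has absolute value at most $(8n)^r$. The true matrix in Step 2(c) has least eigenvalue at least $-2Z\tau$. So at every internal node,
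$$v\big(\rho\phi_L\,p(t)^2\big)\ge-2Z\tau\cdot Z(8n)^{2r}\ge-\beta. \tag{7}$$

We now follow one path from the root and track $-v(\rho c^*)$. At an internal node there are two cases.

*Case 1: Some $u\in S^*$ is heavy.* Move to the child $\rho(1-e_u)$. Since $e_uc^*=0$, the tracked quantity does not change.

*Case 2: $S^*\subseteq L$.* Move to the child $\rho(1-\phi_L)$. The tracked quantity decreases by $-v(\rho\phi_Lc^*)$.

We claim that $0\le\phi_L\,p(t)^2\le\beta$ wherever $c^*=0$. If $1\le t\le T$, this follows from $|p|\le\beta$. If $t>T$, then $h_L\ge t>T$, and it follows from (6) and the choice of $\ell$. Where $c^*=1$, we have $p(t)=1$. Since $|v|$ has total mass at most 1,
$$v\big(\rho\phi_L\,p(t)^2\big)\le v(\rho\phi_Lc^*)+\beta .$$
By (7), the decrease is at most $2\beta$.

The path ends at a leaf. By (1), $v\ge0$ wherever $c^*=0$, so the checks at the leaf give
$$-v(\rho c^*)=v(\rho(1-c^*))-v(\rho)\le\sum_{u\in S^*}v(\rho e_u)-v(\rho)\le n(\beta+3\tau)+2\tau\le5n\beta .$$
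Case 2 occurs at most $\log_2(4/\beta)\le3/\sqrt\beta$ times. Therefore
$$-v(c^*)\le6\sqrt\beta+5n\beta\le\gamma,$$
which is (T2). $\blacksquare$
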